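# Impossibility and Optimal Worst-Case Trade-offs for Best-of-Both-Worlds in Large Partial Monitoring Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-both-worlds algorithms are known for finite partial monitoring games, with regret bounds that grow with the size of the game. We ask whether guarantees that are available separately in the stochastic and adversarial regimes can always be attained together. For large games they cannot.

First, we give a countable game with binary feedback in which one algorithm has regret $O_\nu(\log^2T)$ for every outcome distribution $\nu$, and another has regret $O(\sqrt T\log T)$ against every adaptive opponent. Yet polylogarithmic regret under one fixed distribution forces adversarial regret $\tilde\Omega(T)$.

Second, let $1/2\le\alpha<\beta<1$, and consider the finite games that admit stochastic regret $\tilde O(T^\alpha)$ and adversarial regret $\tilde O(T^\beta)$, with constants independent of their size. For $s\in[\alpha,\beta)$, the best adversarial exponent that can be guaranteed across these games together with stochastic regret $\tilde O(T^s)$ is exactly
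$$\max\Big\{\frac{1-s}{1-\alpha},\ 1-\frac{1-\beta}{\beta}s\Big\}.$$
When the learner observes its losses, the first term disappears. Both of these lower bounds hold for oblivious opponents.

## 1 Introduction

In partial monitoring (PM), a learner repeatedly chooses an action $A_t$ while an opponent chooses an outcome $x_t$. The learner pays $L_{A_tx_t}$ but sees only a symbol $\Phi_{A_tx_t}$. Its regret is its expected excess loss over the best fixed action. Outcomes are i.i.d. in the *stochastic* regime and arbitrary in the *adversarial* regime. A *best-of-both-worlds* (BOBW) algorithm should be nearly optimal in each regime without being told which one it faces.

Tsuchiya, Ito and Honda (2023) gave the first BOBW algorithms for PM. For non-degenerate locally observable games with $k$ actions, their regret is $O(\log^2T)$ in the stochastic regime and $O(\sqrt T\log T)$ in the adversarial regime. The constants are polynomial in $k$, and may be far larger than what an algorithm designed for one regime achieves in the same game.

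This leaves open the question behind BOBW research: *if a game is easy in each regime separately, must one algorithm be good in both?* We show that the answer is no, and determine how much must be given up in the worst case.

**Table 1.** The best adversarial exponent compatible with stochastic exponent $s$, in the worst case over finite games with rates $(\alpha,\beta)$. All entries are tight up to logarithmic factors.

| losses | $s=\alpha$ | $\alpha\le s<\beta$ | $s\ge\beta$ |
|---|---|---|---|
| observed, $\phi^\circ(s)$ | $1-\frac{1-\beta}{\beta}\alpha$ | $1-\frac{1-\beta}{\beta}s$ | $\beta$ |
| general, $\phi(s)$ | $1$ | $\max\{\frac{1-s}{1-\alpha},\,1-\frac{1-\beta}{\beta}s\}$ | $\beta$ |

### 1.1 Contribution of This Study

Theorem 4 concerns the two rates quoted above. It gives a countable game with two feedback symbols in which each rate is attainable. However, regret $R$ under one fixed distribution forces regret $\Omega(T/(1+R))$ against an adaptive opponent.

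Corollary 8 and Theorem 9 establish Table 1, where stochastic regret is the worst case over distributions. The upper bounds hold for every finite game and do not depend on its size. The lower bounds hold in one countable game for each row, and in its finite truncations, whose size grows with $T$. They have three consequences for these games.

- **Optimality in one regime can destroy learning in the other.** Take $(\alpha,\beta)=(1/2,2/3)$. Every algorithm with the optimal stochastic regret $\tilde O(\sqrt T)$ has adversarial regret $\tilde\Omega(T)$.
- **Unobserved losses are the cause of this collapse.** With the same rates and observed losses, the optimal adversarial regret under that constraint is $\tilde\Theta(T^{3/4})$.
- **The trade-off can be discontinuous.** For $(\alpha,\beta)=(0.5,0.51)$, the exponent $0.51$ is attainable in both regimes. Any smaller stochastic exponent forces an adversarial exponent above $0.98$.

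### 1.2 Technical Summary

Our algorithms run an adversarial algorithm on a sparse random set of rounds and compare it with a stochastic algorithm. The difficulty is to compare them without seeing losses. We show that a stochastic guarantee already supplies the means. It implies that one can follow the better of two advisers against any opponent, at a logarithmic overhead.

In the main lower bound, the optimal action is a secret that can be read quickly or slowly. Reading quickly carries a hidden fine, unless the learner presents a token whose hidden clock is at least the current one. With i.i.d. outcomes, a few past tokens almost always suffice. When the clock increases, they never do. The feedback does not distinguish these cases until the fines have been paid.

### 1.3 Related Work

BOBW algorithms originate with Bubeck and Slivkins (2012). Later work includes Zimmert and Seldin (2021) and the reduction of Dann, Wei and Zimmert (2023). The bounds for PM were improved by Tsuchiya, Ito and Honda (2024) and Tsuchiya and Ito (2024). These results have game-dependent constants, so our lower bounds do not conflict with them.

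Lattimore (2022) proved that the stochastic and adversarial minimax exponents coincide for a fixed game with finitely many actions. Foster et al. (2022) bound adversarial regret by a stochastic complexity measure, with a dependence on $\log k$. We study what happens when the action set is too large for the regimes to coincide.

The closest negative result is that of Auer and Chiang (2016). For bandits, they show that logarithmic stochastic regret conflicts with *high-probability* adversarial guarantees, but is compatible with near-optimal adversarial pseudo-regret. Our lower bounds apply to pseudo-regret itself. Other impossibility results concern best-arm identification (Abbasi-Yadkori et al., 2018) and universal versus uniform rates (Høgsgaard, Rebeschini and Wegel, 2026). We are not aware of an earlier polynomial incompatibility between the two regimes for pseudo-regret in PM.

Several ingredients are borrowed:

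- Lemma 1 is a weighted form of the information-ratio argument (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019).
- Switching after a failed test follows Bubeck and Slivkins (2012).
- Lemma 5 is a two-point version, with universal constants, of an argument of Lattimore (2022).
- The opponent in Theorem 4 resembles the online adversaries against linearity testers of Kalemaj, Raskhodnikova and Varma (2022).
- Section 6 uses polynomial secret sharing (Shamir, 1979) and the difference between i.i.d. and ordered data familiar from thresholds (Littlestone, 1988).

## 2 Background

**Notation.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in the horizon. These factors may depend on $\alpha,\beta,s$, but not on the size of a game. We assume $T\ge3$.

**Partial Monitoring.** A game has finite or countable sets of actions and outcomes, losses $L_{ax}\in[0,1]$, and feedback $\Phi_{ax}$. In constructions we use other bounded ranges and then rescale. Losses are *observed* if $L_{ax}$ is a function of $(a,\Phi_{ax})$. An algorithm knows the game and $T$, and maps its history to a distribution over actions.

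For an outcome distribution $\nu$, let $L(a,\nu)$ be the expected loss and $\Delta(a,\nu)=L(a,\nu)-\inf_bL(b,\nu)$. Both extend linearly to action distributions $p$. Let $\nu^a$ be the law of $\Phi_{ax}$ for $x\sim\nu$, and put
$$D_p(\nu,\bar\nu)=\sum_ap_a\,\mathrm{KL}(\nu^a\|\bar\nu^a).$$

**Regimes.** The regret is
$$R_T=\sup_b\mathbb E\sum_{t=1}^T(L_{A_tx_t}-L_{bx_t}).$$
For an algorithm $\pi$ and i.i.d. outcomes from $\nu$, it equals $R_T(\pi,\nu)=\mathbb E\sum_t\Delta(A_t,\nu)$. We write
$$R_T^{\rm sto}\le R_T^{\rm obl}\le R_T^{\rm adv}$$
for its suprema over distributions, fixed sequences, and randomized opponents that see past actions, respectively.

Throughout, $\mathcal S_t$ and $\mathcal A_t$ are given algorithms for horizon $t$, with $S_t=R_t^{\rm sto}(\mathcal S_t)$ and $V_t=R^{\rm adv}_t(\mathcal A_t)$. A game *has rates $(\alpha,\beta)$ with constant $\Lambda\ge1$* if they can be chosen so that
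$$S_t\le\Lambda t^\alpha\quad\text{and}\quad V_t\le\Lambda t^\beta\qquad\text{for all }t\le T.$$

**Standard Facts.** Suppose an event has probabilities $u$ and $v$ under $P$ and $Q$. Then $\mathrm{KL}(P\|Q)\ge2(u-v)^2$ (Pinsker's inequality), and $\mathrm{KL}(P\|Q)\ge(v-u)^2/(2v)$ if $u\le v$.

For bandits with bounded losses, Exp3 on $K$ arms has regret $O(\sqrt{TK\log K})$. UCB on two stochastic arms has regret $O(\sqrt{T\log T})$, and $O(\log T/\Delta)$ if their gap is $\Delta>0$. See Lattimore and Szepesvári (2020).

## 3 Basic Tools

This section gives two lemmas used throughout. Omitted proofs are in the appendix.

**Lemma 1.** *Consider a finite game, a set $B$ of actions, and numbers $\delta,c_b\ge0$. Suppose that for every $\bar\nu$ there is $p$ such that*
$$L(p,\nu)-L(b,\nu)\le\delta+c_bD_p(\nu,\bar\nu)\qquad\text{for all }\nu\text{ and }b\in B.$$
*Then some algorithm has expected regret at most $\delta T+\max_q\sum_bc_bq_b\log(1/q_b)$ against every $b\in B$ and every opponent. The maximum is over distributions $q$ on $B$.*

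We next define *running $\mathcal A_N$ slowly* on a set $I$ of rounds, where membership of $t$ in $I$ is decided before round $t$. Each round of $I$ is declared *slow* by an independent coin of bias $\gamma=N/T$. In a slow round, the learner plays a fresh draw from the current distribution $p_t$ of $\mathcal A_N$ and passes it the result. The algorithm $\mathcal A_N$ is restarted after every $N$ slow rounds.

**Lemma 2.** *Suppose every distribution has an optimal action. Fix a learner and an opponent, and let $a^*$ attain the supremum in $R_T$. A run of $\mathcal A_N$ within this interaction has expected regret at most $V_N$ against $a^*$, conditionally on the history at its start, even if it is cut short. Moreover, if $\mathcal A_N$ is run slowly, then*
$$\mathbb E\sum_{t\text{ slow}}(L_{A_tx_t}-L_{a^*x_t})=\gamma\,\mathbb E\sum_{t\in I}\big(L(p_t,x_t)-L_{a^*x_t}\big)\le2V_N .$$

**Proof.** The action $a^*$ is optimal for $\nu^\circ=\frac1T\sum_t\Pr[x_t=\cdot\,]$. From the viewpoint of one run, the rest of the interaction is a randomized adaptive opponent. If the run is cut short, let that opponent complete it with i.i.d. outcomes from $\nu^\circ$. This adds nonnegative expected regret against $a^*$, which proves the first claim.

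The expected number of runs started is at most $1+\gamma T/N=2$. The equality holds because the coin is independent of $(p_t,x_t)$. ∎

## 4 Observed-Loss Case

This section combines two algorithms when losses are observed, and shows that the cost of combining them can be unavoidable.

### 4.1 Proposed Algorithm and Regret Analysis

> **Algorithm 1** (parameter $N\le T$).
> 1. Run $\mathcal A_N$ slowly, and give all other rounds to $\mathcal S_T$.
> 2. Put $X_t=-(1/\gamma-1)L_{A_tx_t}$ in slow rounds and $X_t=L_{A_tx_t}$ in other rounds.
> 3. Once $\sum_{u\le t}X_u\ge\theta:=V_T+2T\sqrt{\log T/N}$, switch to $\mathcal A_T$ for the remaining rounds.

**Theorem 3.** *Suppose losses are observed and every distribution has an optimal action. Then Algorithm 1 satisfies*
$$R_T(\nu)\le2R_T(\mathcal S_T,\nu)+2V_N+1\quad\text{for every }\nu,$$
$$R^{\rm adv}_T\le\frac{2T}{N}V_N+2V_T+2T\sqrt{\frac{\log T}{N}}+1 .$$

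**Proof.** Let $p'_t$ be the current distribution of $\mathcal S_T$. Given the past and $x_t$, the mean of $X_t$ is $(1-\gamma)(L(p'_t,x_t)-L(p_t,x_t))$. The learner's expected loss is this mean plus $L(p_t,x_t)$. Up to the switch, $\sum_tX_t\le\theta+1$. Lemma 2 therefore bounds the adversarial regret by $\theta+1+2V_N/\gamma+V_T$.

Now fix $\nu$. The regret before the switch is at most $R_T(\mathcal S_T,\nu)+2V_N$. Let $m_t$ be the mean of $X_t$ given the past. Its partial sums are at most $Y=\sum_t(1-\gamma)\Delta(p'_t,\nu)$, where the sum stops at the switch. We have $\mathbb EY\le R_T(\mathcal S_T,\nu)$.

Since $X_t\le1$ and its conditional second moment is at most $1/\gamma$, the process
$$\exp\Big(\lambda\sum_{u\le t}(X_u-m_u)-\lambda^2t/\gamma\Big)$$
is a supermartingale for $\lambda=\sqrt{\gamma\log T/T}\le1$. By Ville's inequality, $\sum_u(X_u-m_u)$ reaches $2T\sqrt{\log T/N}$ with probability at most $1/T$. The expected regret after the switch is thus at most
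$$V_T\big(\Pr[Y\ge V_T]+1/T\big)\le R_T(\mathcal S_T,\nu)+1 .\qquad∎$$

### 4.2 Logarithmic and Square-Root Regret Can Be Incompatible

We define a game $\mathcal H$. A *secret* is a vector $f\in\mathbb F_2^w$ of some *length* $w\in\{64,128,256,\dots\}$. An outcome is either $(\emptyset,\zeta)$ or $(f,E,\zeta)$. Here $\zeta$ is a bit and $E\subset\mathbb F_2^w$ is a subspace of dimension at most $w/2$. The actions are as follows.

| action | loss | feedback |
|---|---|---|
| idle | $0$ | $0$ |
| guess$(g)$, $g\in\mathbb F_2^w$ | $-1/w$ if the secret is $g$, else $1$ | whether the secret is $g$ |
| probe$(z,v)$, $z\in\mathbb F_2^w$, $v\in\mathbb F_2$ | $1$ | $\langle f,z\rangle+v$ if the secret $f$ has length $w$ and $z\notin E$, else $\zeta$ |

Feedback is binary, losses are observed, and every distribution has an optimal action. Let $\nu_0$ be uniform on $(\emptyset,0)$ and $(\emptyset,1)$. Under $\nu_0$, every action other than idle has gap $1$.

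**Theorem 4.** *The following hold in $\mathcal H$.*

*(a) Some algorithm has regret $O_\nu(\log^2T)$ for every $\nu$, and also $R_T^{\rm sto}=O(\sqrt{T\log T})$.*

*(b) Some algorithm has $R^{\rm adv}_T=O(\sqrt T\log T)$.*

*(c) Every algorithm $\pi$ satisfies $(1+R_T(\pi,\nu_0))\cdot R_T^{\rm adv}(\pi)=\Omega(T)$.*

By (a), the instance-dependent and worst-case guarantees are compatible within the stochastic regime. The conflict is therefore between the regimes.

Part (c) is tight up to logarithmic factors. For $1\le\rho\le\sqrt T$, Theorem 3 with $N=\lceil\rho^2\rceil$ gives regrets $O_\nu(\rho\log^2T)$ and $O(T\log T/\rho)$.

**Proof of (c).** Let $R=R_T(\pi,\nu_0)$, which is the expected number of non-idle rounds under $\nu_0$. Let $w$ be the smallest length with $w\ge8R$, so $w\le16R+64$.

The opponent draws a uniform $f\in\mathbb F_2^w$ and plays $(f,E_t,\zeta_t)$ with independent fair bits $\zeta_t$. The space $E_t$ is the span of the length-$w$ vectors probed before round $t$. It is frozen once its dimension reaches $w/2$.

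Consider an auxiliary run in which every guess is answered negatively. Probes among the first $w/2$ non-idle actions are answered by this opponent, and later probes by fair bits. A probe answered by the opponent returns either $\zeta_t$ or a new, linearly independent functional of $f$ plus $v$. Hence the auxiliary run has exactly the law of a run under $\nu_0$.

By Markov's inequality, it has at most $w/2$ non-idle rounds with probability at least $3/4$. Each guess among the first $w/2$ non-idle actions equals $f$ with probability at most $2^{-w/2}$. So with probability at least $3/4-(w/2)2^{-w/2}\ge1/2$, the real run equals the auxiliary run and never guesses $f$.

In every round, guess$(f)$ beats each other action by at least $1/w$. For some $f$, the regret is therefore at least $T/(2w)$. ∎

## 5 General Case

When losses are hidden, the test in Algorithm 1 is unavailable. This section replaces it.

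### 5.1 Following Two Advisers

The next lemma says that any two distributions admit an action that is either good for both or informative enough to justify its cost.

**Lemma 5.** *Consider a finite game and distributions $\nu_1,\nu_2$. Put $h(a)=1-\sum_\sigma\sqrt{\nu_1^a(\sigma)\nu_2^a(\sigma)}$. Then some action satisfies*
$$\Delta(a,\nu_1)+\Delta(a,\nu_2)\le27S_T\big(1/T+h(a)\big).$$

**Proof.** Let $\lambda$ be the minimum over $a$ of the left side divided by $1/T+h(a)$. Run $\mathcal S_T$, and let $\tau\le T$ be the first round with $\sum_{t\le\tau}(1/T+h(A_t))\ge1/3$. Let $P_j$ be the law under $\nu_j$ of the transcript $y$ that ends with $A_\tau$, before its feedback.

Let $\tilde P$ be the corresponding law when the feedback to $a$ is drawn from $\sqrt{\nu_1^a\nu_2^a}/(1-h(a))$. Then
$$\sqrt{P_1(y)P_2(y)}=\tilde P(y)\prod_{t<\tau}(1-h(A_t))\ge\tfrac23\tilde P(y).$$
By the Cauchy–Schwarz inequality, $\sum_y\min\{P_1(y),P_2(y)\}\ge\frac12(\frac23)^2=\frac29$. Since gaps are nonnegative,
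$$2S_T\ge\sum_y\min\{P_1(y),P_2(y)\}\sum_{t\le\tau}\big(\Delta(A_t,\nu_1)+\Delta(A_t,\nu_2)\big)\ge\frac29\cdot\frac\lambda3 .\qquad∎$$

In the *advice game*, the opponent does one of two things in each of $T$ rounds. It declares the round void, or it announces two actions $b_{t1},b_{t2}$ and secretly chooses $x_t$. In the second case the learner acts and receives the usual feedback. All of the opponent's choices may depend on past actions.

**Lemma 6.** *For every finite game there is a strategy $\mathcal C$ in the advice game such that, for every opponent and $j\in\{1,2\}$,*
$$\mathbb E\sum_{t\text{ not void}}(L_{A_tx_t}-L_{b_{tj}x_t})\le C_T:=27S_T(2+\log T)+1 .$$

**Proof.** Both sides have finitely many pure strategies. By the minimax theorem, it suffices to bound the expected regret against adviser $J$ when the pair consisting of $J$ and the opponent's strategy is drawn from a known prior.

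After the announcement in round $t$, let $(q_1,q_2)$ be the posterior of $J$. Let $\nu_j$ be the conditional law of $x_t$ given also $J=j$, chosen arbitrarily if $q_j=0$. Play the action of Lemma 5, and let $h_t$ be its value of $h$. Put $h_t=0$ in void rounds. Once $\sum_th_t\ge\log T$, switch permanently to following the adviser that is then more probable.

Before the switch, the conditional regret of a round is at most $\Delta(A_t,\nu_1)+\Delta(A_t,\nu_2)$. Since $h_t\le1$, these terms sum to at most $27S_T(2+\log T)$.

Let $Q=\sqrt{q_1q_2}$. By concavity, an announcement does not increase its conditional expectation. By Bayes' rule, the feedback multiplies its conditional expectation by $1-h_t$. Thus $Q\exp(\sum_th_t)$ is a supermartingale, and the value of $Q$ at the switch satisfies $\mathbb E[Q\,\mathbb 1[\text{switch}]]\le1/T$. As $\min\{q_1,q_2\}\le Q$, we switch to the wrong adviser with probability at most $1/T$. This costs at most $1$. ∎

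### 5.2 Proposed Algorithm and Regret Analysis

> **Algorithm 2** (parameters $n,N\le T$).
> 1. Run $\mathcal S_n$ in the first $n$ rounds.
> 2. In the later rounds, run $\mathcal A_N$ slowly.
> 3. In each later round that is not slow, draw $b_{t1}$ uniformly from $A_1,\dots,A_n$ and draw $b_{t2}\sim p_t$. Announce both to $\mathcal C$, and play its action. All other rounds are void for $\mathcal C$.

**Theorem 7.** *In every finite game, Algorithm 2 satisfies*
$$R_T^{\rm sto}\le\frac TnS_n+2V_N+C_T,\qquad R_T^{\rm adv}\le n+\frac{2T}NV_N+C_T .$$

**Proof.** Everything outside $\mathcal C$ forms a randomized opponent in the advice game. By Lemma 6, we may replace the actions of $\mathcal C$ by those of either adviser at a cost of $C_T$.

In the stochastic regime, use adviser 1. Its expected gap is at most $S_n/n$. The first $n$ rounds cost at most $S_n$, and the slow rounds cost at most $2V_N$.

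In the adversarial regime, use adviser 2. The first $n$ rounds cost at most $n$. Every later action is then a draw from $p_t$, so by Lemma 2 those rounds cost at most $2V_N/\gamma$. ∎

**Corollary 8.** *Let $1/2\le\alpha<\beta<1$ and $s\ge\alpha$, and let $\phi,\phi^\circ$ be as in Table 1. Every finite game that has rates $(\alpha,\beta)$ with constant $\Lambda$ admits an algorithm with*
$$R_T^{\rm sto}=O(\Lambda T^s\log T),\qquad R_T^{\rm adv}=O(\Lambda T^{\phi(s)}\log T).$$
*The constants are universal. If losses are observed, $\phi$ can be replaced by $\phi^\circ$.*

**Proof.** For $s\ge\beta$, use $\mathcal A_T$. Otherwise apply Theorem 7 or Theorem 3 with $n=\lceil T^{(1-s)/(1-\alpha)}\rceil$ and $N=\lceil T^{s/\beta}\rceil$. In Theorem 3, note that $T/\sqrt N\le TN^{\beta-1}$. ∎

## 6 Matching Lower Bounds

Theorem 7 writes off every round given to the stochastic algorithm. This section shows that such a loss is necessary.

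**Theorem 9.** *Let $1/2\le\alpha<\beta<1$. There are countable games $\mathcal G$ and $\mathcal G^\circ$, the latter with observed losses, with the following properties.*

*(a) For every $T$, both have rates $(\alpha,\beta)$ with constant $O(\log^2T)$.*

*(b) Every algorithm has $R_T^{\rm obl}=\tilde\Omega(T^\beta)$ in both games, and $R_T^{\rm sto}=\tilde\Omega(T^\alpha)$ in $\mathcal G$.*

*(c) Let $\alpha\le s<\beta$. If $R_T^{\rm sto}=\tilde O(T^s)$, then $R_T^{\rm obl}=\tilde\Omega(T^{\phi(s)})$ in $\mathcal G$, and $R_T^{\rm obl}=\tilde\Omega(T^{\phi^\circ(s)})$ in $\mathcal G^\circ$.*

*The same statements hold for sequences of finite, non-degenerate, locally observable games indexed by $T$.*

### 6.1 The Building Block

Let $2\le M\le n\le N$ be powers of two with $n\ge32$. Put
$$w=MN/n,\qquad B=\min\{w,n\},\qquad H=64N^4.$$
Let $\mathbb F$ be the field with $2^{20}N^7$ elements. Fix the following pairwise disjoint subsets of $\mathbb F$: a set $\{u_1,\dots,u_H\}$, sets $J_1,\dots,J_B$ of size $w/B$, and a set $Z$ of size $|\mathbb F|/2$.

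An outcome of the game $\mathcal B(M,n,N)$ consists of:

- a *secret* $f$, which is a polynomial over $\mathbb F$ of degree less than $w$;
- a *clock* $\tau\in[H]$;
- a *mode*, either mute or fine;
- a *seed* in $[n]\times Z$, which we identify with an abelian group.

Each probe and read action below also carries a seed. The sum of the two seeds is denoted by $(r,z)$. Thus feedback is deterministic, but either side can make $(r,z)$ uniform.

| action | loss | feedback |
|---|---|---|
| idle | $0$ | $\perp$ |
| guess$(g)$ | $-1$ if $g=f$, else $3$ | $\mathbb 1[g=f]$ |
| probe | $1$ | $(z,f(z),f(u_\tau))$ if $r\le M$, else $\perp$ |
| read$(z',y,K,i)$ | $1+M$ if fined, else $1$ | the values of $f$ on $J_i$ if answered, else $\perp$ |

Here $z'\in Z$, $y\in\mathbb F$, $K\in\mathbb F^M$ and $i\in[B]$. We call $f(u_\tau)$ a *token*. A read *matches* if $f(z')=y$. It is *fresh* if $K$ contains $f(u_j)$ for some $j\ge\tau$. Finally:

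- a read is *answered* if it matches, $r\le B$, and either it is fresh or the mode is fine;
- a read is *fined* if it matches, is not fresh, and the mode is fine.

Let $\mathcal B^\circ$ be the same game with only mute outcomes. Its losses are observed. In both games, always playing idle has regret at most $T$.

**Proposition 10.** *Parts (i)–(iii) hold in $\mathcal B$ and $\mathcal B^\circ$, and part (iv) holds in $\mathcal B$.*

*(i) Some algorithm has $R_T^{\rm sto}=O((n+\sqrt T)\log^2(nT))$.*

*(ii) Some algorithm has $R_T^{\rm adv}=O(\sqrt{NT\log N})$.*

*(iii) If $T\le N^2$ and $R_T^{\rm sto}<N/128$, then $R_T^{\rm obl}\ge T/4$.*

*(iv) If $T\le N/32$ and $R_T^{\rm sto}<T/4$, then $T\ge n/32$ and $R_T^{\rm obl}\ge Mn/128$.*

### 6.2 Proof of Theorem 9

For each *level* $\ell\ge3$, take a block with
$$M_\ell=2^\ell,\qquad n_\ell=2^{\lceil\ell/(1-\alpha)\rceil},\qquad N_\ell=2^{\lceil\ell/(1-\beta)\rceil},$$
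and put $\omega_\ell=\ell^{-2}2^{-\ell}$. In $\mathcal G$, all these blocks are played simultaneously. An action is idle in all but finitely many levels, and an outcome equals a fixed default in all but finitely many levels. The learner sees the feedback of every level. The loss is $\frac12+\sum_\ell\omega_\ell L^{(\ell)}\in[0,1]$, where $L^{(\ell)}$ is the loss in level $\ell$. The game $\mathcal G^\circ$ is built from $\mathcal B^\circ$ in the same way.

Regret is the $\omega$-weighted sum of the regrets in the levels. Running independent algorithms therefore adds up their upper bounds. Conversely, keep all levels but one at the default outcome. Those levels have nonnegative regret, so lower bounds for the remaining level transfer with the factor $\omega_\ell$.

**(a)** For horizon $t$, use Proposition 10(i) in the levels with $2^\ell\le t^{1-\alpha}$. There $n_\ell\le2t$ and $2^{-\ell}n_\ell\le2t^\alpha$. Play idle in the other levels, where $2^{-\ell}t\le t^\alpha$. This gives $S_t=O(t^\alpha\log^2(2t))$.

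Similarly, use Proposition 10(ii) in the levels with $2^\ell\le t^{1-\beta}$. There $N_\ell\le2t$ and $4^{-\ell}N_\ell\le2t^{2\beta-1}$. Playing idle elsewhere gives $V_t=O(t^\beta\sqrt{\log(2t)})$.

**(b)** Apply (iii) to the first level with $N_\ell\ge T$. Since $R_T^{\rm obl}\ge R^{\rm sto}_T$, we get $R_T^{\rm obl}\ge\omega_\ell T/128=\tilde\Omega(T^\beta)$. Applying (iv) to the first level with $n_\ell>32T$ gives $R_T^{\rm sto}\ge\omega_\ell T/4=\tilde\Omega(T^\alpha)$.

**(c)** Let $U=\max\{R_T^{\rm sto},T^s\}$ and let $T$ be large. Take the first level with $\omega_\ell N_\ell/128>U$. Then $N_\ell\ge\sqrt T$ and $2^\ell=\tilde O(T^{s(1-\beta)/\beta})$. By (iii), in both games,
$$R_T^{\rm obl}\ge\omega_\ell T/4=\tilde\Omega\big(T^{1-s(1-\beta)/\beta}\big).$$
Next take the last level with $\omega_\ell T/4>U$, so that $2^\ell=\tilde\Theta(T^{1-s})$. Since $s<\beta$, we have $N_\ell\ge32T$. By (iv), in $\mathcal G$,
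$$R_T^{\rm obl}\ge\omega_\ell M_\ell n_\ell/128=\tilde\Omega\big(T^{(1-s)/(1-\alpha)}\big).$$

**Finite games.** Keep only the levels with $2^\ell\le T$. For large $T$, these include every level used above. An action is optimal for some distribution only if each of its coordinates is idle or a guess. Every such action is uniquely optimal on an open set of distributions, and its feedback reveals its loss. Hence the truncated games are non-degenerate and locally observable. ∎

Playing idle in the dropped levels costs at most $1$. Corollary 8 therefore applies to $\mathcal G$ and $\mathcal G^\circ$, and Table 1 is their exact trade-off for $s\ge\alpha$.

The hard instances are mild in two respects. For $(\alpha,\beta)=(1/2,2/3)$, we have $w=B$ in every level, so the truncated games give only $O(\log^2T)$ bits of feedback per round. Also, in each of their hard sequences, one action is strictly best in every round. These sequences thus satisfy the self-bounding constraint of Tsuchiya, Ito and Honda (2023) with $C=0$.

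## 7 Conclusion

In large PM games, good algorithms for the two regimes need not have a good common counterpart. We determined the worst-case trade-off for all rates $1/2\le\alpha<\beta<1$. A particular game may admit a better trade-off, and our algorithms are not computationally efficient in general.

The binary-feedback lower bound uses an adaptive opponent, while the oblivious lower bounds use larger alphabets. Whether Table 1 remains tight for binary feedback and oblivious opponents is open.

## Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

By the minimax theorem, we may assume that the comparator $b^*\in B$ and the opponent's strategy are drawn from a known prior. Given the learner's history, let $q_t$ be the posterior of $b^*$, and let $\nu_{tb}$ be the law of $x_t$ given $b^*=b$. Play the distribution $p_t$ associated with $\bar\nu_t=\sum_bq_{tb}\nu_{tb}$.

The conditional regret is at most $\delta+\sum_bc_bq_{tb}D_{p_t}(\nu_{tb},\bar\nu_t)$. By Bayes' rule,
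$$\mathbb E\sum_tq_{tb}D_{p_t}(\nu_{tb},\bar\nu_t)=\mathbb E\Big[\mathbb 1[b^*=b]\sum_t\log\frac{q_{t+1,b}}{q_{tb}}\Big]\le q_{1b}\log\frac1{q_{1b}} .\qquad∎$$

### A.2 Proof of Theorem 4(a)

The algorithm has three steps, where $C$ is a large constant.

1. For each length $w\le\sqrt T$, repeat the following $\lceil C\log T\rceil$ times: draw a uniform $z\in\mathbb F_2^w$, and play probe$(z,0)$ and probe$(z,1)$. The length *passes* if the two answers differ in at least $3/4$ of the repetitions.
2. If no length passes, play idle from then on. Otherwise take the first passing $w$ and make $\lceil C(w+\log T)\rceil$ uniform probes of that length. Let $g$ maximize the number of answers equal to $\langle g,z\rangle+v$.
3. Run UCB on idle and guess$(g)$.

Suppose secrets of length $w$ have total mass at most $1/2$. Given $z$, the two answers in step 1 are independent, and their means $m_0,m_1$ differ by at most $1/2$. They differ with probability
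$$m_0+m_1-2m_0m_1\le\tfrac12\big(1+(m_0-m_1)^2\big)\le5/8.$$

Call a secret $f$ *heavy* if its mass is at least $0.95$. A uniform $z$ lies in a given $E$ with probability at most $2^{-32}$. So at the length of a heavy secret, the answers differ with probability at least $0.9$. In step 2, an answer agrees with $f$ with probability at least $0.94$, and with any fixed $g\ne f$ with probability at most $0.56$.

Let $w_\nu$ be the length of mass greater than $1/2$, or $0$ if there is none. By Hoeffding's inequality and a union bound, the following hold with probability $1-O(1/T)$. No length other than $w_\nu$ passes. If there is a heavy secret of length at most $\sqrt T$, it is selected as $g$.

On this event, steps 1 and 2 cost $O(\log^2T+\min\{w_\nu,\sqrt T\})$. A guess of a non-heavy secret has expected loss at least $0.03$, so only a heavy secret can beat idle. If its length exceeds $\sqrt T$, ignoring it costs at most $T/w_\nu\le\min\{w_\nu,\sqrt T\}$.

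The gap in step 3 is either at least $0.03$ or is the fixed gap between idle and the heavy guess. Hence UCB costs both $O_\nu(\log T)$ and $O(\sqrt{T\log T})$. ∎

### A.3 Proof of Theorem 4(b)

Let $\eta=1/\sqrt T$, and let $m=O(\log T)$ be the number of lengths $w\le\sqrt T$. Note that $m\eta\le1/2$. Use only actions of these lengths. Outcomes with longer secrets then act like $(\emptyset,\zeta)$, so the game is finite. Longer guesses beat idle by at most $\sqrt T$ in total, and probes never beat it. We apply Lemma 1 to idle and the remaining guesses, identifying a secret with its guess.

Given $\bar\nu$, let $g$ be the secret with $\bar\nu(g)\ge3/4$, and put
$$\bar L=L(g,\bar\nu),\qquad\kappa=\eta/\max\{\eta,\bar L\}.$$
If there is no such secret, put $\kappa=0$. The distribution $p$ makes a uniform probe of each length with probability $\eta$. Otherwise it plays guess$(g)$ with conditional probability $\kappa$, and idle with conditional probability $1-\kappa$. Thus $L(p,\nu)\le2m\eta+\kappa L(g,\nu)$.

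Write $D=D_p(\nu,\bar\nu)$ and $\varepsilon=|\nu(g)-\bar\nu(g)|$. By Pinsker's inequality, $D\ge\kappa\varepsilon^2$. We bound $r_b=\kappa L(g,\nu)-L(b,\nu)$ in three cases.

*Case 1: $b$ is idle.* Then $r_b\le\eta+2\kappa\varepsilon\le2\eta+D/\eta$.

*Case 2: $b=g$, of length $w$.* Put $u=-L(g,\nu)\le1/w$. Then $r_b=(1-\kappa)u$, which is positive only if $u>0$ and $\bar L>\eta$. The probabilities of a wrong guess under $\nu$ and $\bar\nu$ are $(1/w-u)/(1+1/w)$ and $(1/w+\bar L)/(1+1/w)$. Hence
$$D\ge\frac{\eta}{2\bar L}\cdot\frac{(\bar L+u)^2}{4(\bar L+1/w)}\ge\frac{\eta}{8}\cdot\frac{\bar L+u}{\bar L+1/w}\ge\frac{\eta wu}8,$$
and so $r_b\le8D/(\eta w)$.

*Case 3: $b$ is another secret, of length $w$.* Then $\bar\nu(b)<3/4$. If $\kappa>0$ and $\varepsilon\le1/8$, then $\nu(g)\ge5/8$ and $r_b\le0$. Otherwise $\kappa L(g,\nu)\le\kappa\le64D$.

It remains to bound $-L(b,\nu)\le1/w$, which is positive only if $\nu(b)\ge0.98$. In that case a uniform probe of length $w$ agrees with $b$ with probability at least $0.97$ under $\nu$. Under $\bar\nu$, this probability is at most $\frac34+\frac14(\frac12+2^{-32})\le0.88$. Thus $D\ge\eta/64$. Since $\eta w\le1$, we get $r_b\le128D/(\eta w)$.

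Lemma 1 now applies with $\delta=2(m+1)\eta$, with $c_b=1/\eta$ for idle, and with $c_b=128/(\eta w)$ for secrets of length $w$. Those secrets contribute at most $\log(2^w+1)\le w$ to $\sum_bq_b\log(1/q_b)$. The regret is therefore $O((m+1)\sqrt T)$. ∎

### A.4 Proof of Proposition 10(i)

The learner always uses uniform seeds. An *attempt* consists of the following steps.

1. Probe until $M$ probes have succeeded. This takes $n$ rounds in expectation.
2. Let $(z',y)$ be the first two entries of the first answer, and let $K$ be the list of the $M$ tokens.
3. For each $i\in[B]$, play read$(z',y,K,i)$ for $\lceil3(n/B)\log(8B)\rceil$ rounds.
4. If every $i$ was answered, interpolate a candidate secret from the first answers.

There are at most $4n\log(8n)$ reads. The outcomes $x^1,\dots,x^M$ of the successful probes are i.i.d. from $\nu$, and $z'$ is uniform and independent of them. Let $f^1$ be the secret of $x^1$. Distinct secrets agree on fewer than $w$ points. So a read matches an outcome with a secret other than $f^1$ with probability at most $w/|Z|$.

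*Cost.* Suppose a read is fined by an outcome $x$ with secret $f^1$. Then, among those of $x,x^2,\dots,x^M$ that have secret $f^1$, the outcome $x$ has strictly the largest clock. Given $x^1$, these $M$ outcomes are exchangeable, so this has probability at most $1/M$. The expected loss of a read is thus at most $1+M(1/M+w/|Z|)\le3$. An attempt has expected regret $O(n\log n)$.

*Success.* Idle is optimal unless some secret $f^*$ has mass greater than $3/4$, in which case guess$(f^*)$ is optimal. Assume such a secret exists, and let $\bar\tau$ be a median of the clock given $f^*$.

With probability at least $3/8$, the outcome $x^1$ has secret $f^*$ and clock at least $\bar\tau$. Each read is then answered by an outcome with secret $f^*$ with probability at least $\frac38B/n$. So all $i$ are answered with conditional probability at least $7/8$. The probability that any read matches a secret other than $f^1$ is at most $4n\log(8n)\,w/|Z|\le0.01$. The attempt therefore returns $f^*$ with probability at least $1/4$.

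Make $\lceil4\log T\rceil$ attempts, and then run Exp3 on idle and the guesses of the candidates. The secret $f^*$ is missed with probability at most $1/T$. Stopping at round $T$ only removes nonnegative gaps. The regret is $O(n\log n\log T+\sqrt T\log T)$. ∎

### A.5 Proof of Proposition 10(ii)

Probes and reads never beat idle, so we apply Lemma 1 to idle and the guesses. Let $\eta\in(0,1/2]$. Given $\bar\nu$, let $g$ be a most likely secret, let $\bar\theta$ be its mass, and put
$$\kappa=\eta/\max\{\eta,\tfrac34-\bar\theta\}.$$
With probability $\eta$, probe with a uniform seed. Otherwise play the mixture $p'$ that gives probability $\kappa$ to guess$(g)$ and $1-\kappa$ to idle.

Fix $\nu$, and put $\theta=\nu(g)$, $\varepsilon=|\theta-\bar\theta|$ and $D=D_p(\nu,\bar\nu)$. By Pinsker's inequality, $D\ge\kappa\varepsilon^2$. We compare $p'$ with the better of its two actions.

- If $\theta\le3/4$, its excess loss is $4\kappa(\frac34-\theta)\le4\eta+4\kappa\varepsilon\le8\eta+4D/\eta$.
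- If $\theta>3/4$, its excess loss is zero unless $\kappa<1$. In that case $\kappa\ge\eta/\varepsilon$, and the excess is at most $4\varepsilon\le4D/\eta$.

The better of the two actions is optimal unless some $g'\ne g$ has $\nu(g')>3/4$, and then its gap is at most $1$. In that case $\bar\nu(g')\le1/2$. A successful probe returns a point on the graph of $g'$ with probability at least $3/4$ under $\nu$, and at most $1/2+w/|Z|\le5/8$ under $\bar\nu$. Hence $D\ge\eta M/(32n)$.

Probing adds at most $2\eta$, so in all cases
$$\Delta(p,\nu)\le10\eta+\frac{36n}{\eta M}D .$$
The entropy of a comparator is at most $\log(1+|\mathbb F|^w)\le2w\log|\mathbb F|$. Lemma 1 gives regret at most $10\eta T+72N\log|\mathbb F|/\eta$. Take $\eta=\sqrt{N\log|\mathbb F|/T}$ if this is at most $1/2$, and play idle otherwise. ∎

### A.6 Proof of Proposition 10(iii) and (iv)

We use four opponents. All use independent uniform seeds, so we may regard the pairs $(r_t,z_t)$ as i.i.d. uniform and drawn in advance. Let $f$ be a uniform secret, drawn once.

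| opponent | secret | clock $\tau_t$ | mode |
|---|---|---|---|
| $\mathsf I_{\rm mute}$ | uniform, redrawn in each round | $1$ | mute |
| $\mathsf O_{\rm mute}$ | $f$ | $t$ | mute |
| $\mathsf I_{\rm fine}$ | $f$ | i.i.d. uniform on $[H]$ | fine |
| $\mathsf O_{\rm fine}$ | $f$ | $t$ | fine |

The opponent $\mathsf I_{\rm mute}$ is i.i.d., and so is $\mathsf I_{\rm fine}$ given $f$. The other two are mixtures of fixed sequences.

For each mode we define a *simulator*. It answers every guess negatively. It answers a probe with a uniform element of $Z\times\mathbb F^2$ with probability $M/n$. A read is *live* if the mode is fine and its pair $(z',y)$ began an earlier probe answer. A live read of $J_i$ is answered with probability $B/n$ by a uniform vector, drawn once for each $i$. All other feedback is $\perp$.

In the simulated run, let $W_t$ be twice the number of successful probes plus $w/B$ times the number of answered reads, counted up to round $t$.

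**Claim.** *Let $T\le N^2$. A run against any of the four opponents can be coupled with a run against the simulator of its mode so that, outside an event of probability $0.01$, the following hold for every $t\le T$ with $W_t<w$:*

- *the transcripts agree up to round $t$, and no guess has been correct;*
- *against $\mathsf O_{\rm mute}$ and $\mathsf O_{\rm fine}$, no read has been fresh.*

*Proof.* For $\mathsf I_{\rm mute}$, probe answers are exactly uniform because $w\ge2$. A guess is correct, or a read matches, with probability at most $1/|\mathbb F|$ in each round. A union bound proves the claim.

For the other opponents, first exclude the event that two of the $z_t$ or two of the $\tau_t$ coincide. Its probability is at most $\binom T2(1/|Z|+1/H)$. On this event, let the simulator use independent field elements.

Otherwise, let the simulator use $(r_t,z_t)$ and take its field elements from $f$, at the points $z_t$ and $u_{\tau_t}$ or on $J_i$. It does so in each round with $W_t<w$, a condition that is decided before the values are inspected. Afterwards it uses independent elements. Any $w$ values of $f$ are independent and uniform, so this implements the simulator.

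At every time, at most $w-1$ points have been disclosed. The value of $f$ at any other point is therefore conditionally uniform. In each round this gives three bounds.

- A guess equals $f$ with probability at most $1/|\mathbb F|$.
- A read with an undisclosed $z'$ matches with probability $1/|\mathbb F|$.
- If $\tau_t=t$ in all rounds, then $u_t,\dots,u_H$ are undisclosed. A read is then fresh with probability at most $MH/|\mathbb F|$.

Suppose none of these events occurs. Then a read matches exactly when its pair began an earlier probe answer. By induction on $t$, the real feedback equals the simulated feedback while $W_t<w$. The excluded probability is at most
$$\binom T2\Big(\frac1{|Z|}+\frac1H\Big)+\frac{T(1+MH)}{|\mathbb F|}<0.01 .\qquad∎$$

In the simulated run, a probe increases $W$ by $2M/n=2w/N$ in conditional expectation, and a live read increases it by $w/n$. When the secret is always $f$, guess$(f)$ has loss $-1$ and every other action has nonnegative loss.

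**Part (iii).** In the mute simulation, let $\mathcal E$ be the event that at least $N/32$ probes occur. Let $\varsigma$ be the round of the $(N/32)$-th probe, or $T$ if there is none. Then $\mathbb EW_\varsigma\le w/16$, so $W_\varsigma<w$ with probability at least $15/16$.

Suppose $\Pr[\mathcal E]\ge1/2$. By the claim, the learner then makes $N/32$ probes against $\mathsf I_{\rm mute}$ with probability at least $1/4$. There idle is optimal and a probe has gap $1$. This gives $R_T^{\rm sto}\ge N/128$, contrary to the assumption.

Hence $\Pr[\mathcal E]<1/2$. By the claim, with probability at least $1/4$ the learner never guesses $f$ against $\mathsf O_{\rm mute}$. Thus $R_T^{\rm obl}\ge T/4$.

**Part (iv).** In the fine simulation, let $\mathcal E$ be the event that at least $n/32$ live reads occur. Let $\varsigma$ be the round of the $(n/32)$-th live read, or $T$ if there is none. Since $T\le N/32$, we have $\mathbb EW_\varsigma\le w/16+w/32$. So $W_\varsigma<w$ with probability at least $7/8$.

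Suppose $\Pr[\mathcal E]<1/2$. By the claim, with probability at least $1/4$ the learner then never guesses $f$ against $\mathsf I_{\rm fine}$. This gives $R_T^{\rm sto}\ge T/4$, contrary to the assumption.

Hence $\Pr[\mathcal E]\ge1/2$, and in particular $T\ge n/32$. By the claim, with probability at least $1/4$ the learner makes $n/32$ reads against $\mathsf O_{\rm fine}$ that match and are not fresh. Each is fined $M$, so $R_T^{\rm obl}\ge Mn/128$. ∎
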